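# THE PRICE OF PER-LAYER CLIPPING IN PRIVATE LEARNING WITH A MARGIN: AN EXACT FULL-BATCH EXPONENT AND A SHARP DISTORTION THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Per-layer clipping saves memory in differentially private training but changes the direction of each example's gradient. Adaptive thresholds and preconditioners are used to recover the lost accuracy. We determine how far such repairs can go for convex losses that share a layer-balanced solution with margin $\gamma$ and have nonzero gradient norms in $[1,R]$. For $\gamma<1/\sqrt2$, the best private method that sees the full-batch gradients of each layer separately needs $R^{p_\star(\gamma)+o(1)}$ examples, for an explicit exponent $p_\star$. Flat clipping needs $R^{o(1)}$. This holds for depth $\omega(\log R)$, dimension $R^{o(1)}$, and polynomially many queries in a bounded domain. The exponent tends to one as $\gamma\to0$, and it is attained by replacing thresholds with a power law. We also study arbitrary odd gradient transformations in dimension $d\ge3$. The largest margin at which transformed gradients can cancel equals the directional distortion left by the best linear preconditioner, up to a factor $O(\log d)$. The power law shows that this factor is necessary.

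## 1 INTRODUCTION

Private gradient methods bound each example's contribution before adding noise (Abadi et al., 2016). Flat clipping rescales the whole gradient and must wait for its full norm. Per-layer clipping rescales each layer as backpropagation reaches it. This saves memory and often costs accuracy (Bu et al., 2023a).

Several methods aim to recover that accuracy while still treating layers separately. He et al. (2023) adapt the thresholds to private quantiles. SCP-Clip (Anonymous, 2027), our starting point, attributes the loss to *directional distortion*. It reduces this distortion with a preconditioner calibrated by private feedback. Its utility bound retains a clipping error term, and it leaves a tighter description of the trade-off between bias and noise to future work.

Two questions underlie this approach. Could a sufficiently good choice of thresholds, preconditioners and feedback match flat clipping? And is directional distortion the quantity that matters? We answer both for convex losses that vanish on a common ball of radius $\gamma$. Flat clipping solves these problems whatever the spread of the gradient norms, so they isolate the cost of separating the layers. We make three contributions:

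1. **A lower bound for full-batch per-layer methods.** Let nonzero gradient norms lie in $[1,R]$. For $\gamma<1/\sqrt2$ and any $p$ below an explicit $p_\star(\gamma)$, we show that $R^p/\epsilon$ examples do not suffice. The bound allows arbitrary thresholds, per-layer preconditioners, feedback and optimizers. It assumes large depth, small $\delta$, a bounded domain, and a query count below an exponential in the depth (Theorem 4.2).
2. **A rule with the optimal exponent.** *Power clipping* raises each layer's gradient norm to a power $p$. For any $p>p_\star(\gamma)$, its sample size scales as $R^p$ when the solution is balanced across layers, as it is in the lower bound (Theorem 4.1).
3. **A sharp distortion theorem.** For every odd transformation in dimension $d\ge3$, distortion after optimal preconditioning determines, within a factor $O(\log d)$, the margin at which the expected update can vanish prematurely. Power clipping attains this factor (Theorem 4.4).

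All results are worst-case statements, and we report no experiments.

## 2 PRELIMINARIES

Parameters are split into layers, $\theta=[\theta_1;\dots;\theta_L]\in\mathbb R^d$. Vector norms are Euclidean. We write $\hat x=\operatorname{dir}(x)=x/\|x\|$, with $\hat0=0$.

**Examples.** An example is a convex loss $\ell:\mathbb R^d\to[0,\infty)$ with a measurable subgradient $g(\theta)$. We require $g(\theta)=0$ where $\ell(\theta)=0$, and $1\le\|g(\theta)\|\le R$ elsewhere. A dataset has a public number $n$ of examples. The error $\operatorname{err}(\theta)$ is the fraction of examples with positive loss.

**Definition 1 ($(\epsilon,\delta)$-DP)** *Two datasets are neighbors if one is obtained from the other by replacing an example with the zero loss. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal M(\mathbb D)\in O)\le e^\epsilon\Pr(\mathcal M(\mathbb D')\in O)+\delta$ for all neighbors and all events $O$.*

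Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$.

**Margin.** A dataset has *margin* $\gamma\in(0,1]$ if all its losses vanish on the ball of radius $\gamma$ around some $\theta^*$ with $\|\theta^*\|\le1$. It is *balanced* if one can take $\|\theta^*_l\|\le L^{-1/2}$ for every $l$. Weighted hinge losses on separable data are the basic example. Convexity, applied at $\theta^*+\gamma\hat g$, gives

$$\ell(\theta)>0\quad\Longrightarrow\quad\langle\hat g(\theta),\theta-\theta^*\rangle\ge\gamma.\tag{1}$$

**Definition 2 (Layer-local algorithm)** *A layer-local algorithm makes adaptive queries $\theta$ with $\|\theta\|\le3$. For each query and each layer $l$, it receives the unordered multiset $\{g^{(i)}_l(\theta)\}_{i=1}^n$. It outputs a point of norm at most $3$. Only this output needs to be private.*

The multisets are exact, and computation is unrestricted. The model contains the full-batch versions of fixed, automatic and adaptive per-layer clipping (McMahan et al., 2018; Bu et al., 2023a; He et al., 2023). It also contains full-batch SCP-Clip with its slack feedback. Any optimizer may be used if its iterates are kept in the ball.

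## 3 POWER CLIPPING

Section 3.1 describes how a clipping rule can lose information. Section 3.2 constructs a per-layer rule that limits this loss.

### 3.1 Cancellation and Directional Distortion

A *rule* is any odd map $\psi:\mathbb R^d\to\mathbb R^d$ applied to per-example gradients. It need not be continuous, and it may couple layers.

**Cancellation margin.** For a finite set $G$ of nonzero vectors, let $\operatorname{mar}(G)$ be the distance from the origin to $\operatorname{conv}\{\hat g:g\in G\}$. When it is positive, some unit vector has correlation at least $\operatorname{mar}(G)$ with every $\hat g$, so the examples share a descent direction. Define

$$\beta(\psi)=\sup\{\operatorname{mar}(G):\ 0\in\operatorname{conv}\psi(G)\}.$$

This is the largest agreement among examples that the rule can erase.

**Distortion.** For a $d\times d$ matrix $A$, put

$$\Delta_A(\psi)=\sup_{g\ne0}\|\operatorname{dir}(A\psi(g))-\hat g\|,\qquad\Delta(\psi)=\inf_A\Delta_A(\psi).$$

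Thus $\Delta$ is the distortion that no linear map can undo. Taking $A=0$ shows that $\Delta\le1$.

**Thresholds cause cancellation.** Flat clipping has $\beta=\Delta=0$. Per-layer clipping with $L\ge2$ has $\beta\ge1/\sqrt2$, for any fixed thresholds and invertible per-layer preconditioners. To see this, take unit vectors $e_1,e_2$ in different layers. For large $t$, the gradients $t(e_1-se_2)$ and $t(e_2-se_1)$ are clipped in both layers and cancel. Their margin tends to $1/\sqrt2$ as $s\downarrow0$.

### 3.2 Replacing Thresholds by a Power Law

A threshold discards all magnitude information above it. Power clipping compresses this information instead. For $p\in[0,1]$ and $q=1-p$, let

$$\psi_p(g)_l=\|g_l\|^{p}\,\hat g_l,$$

with zero layers mapped to zero. By concavity, $\|\psi_p(g)\|\le C:=L^{q/2}R^p$ whenever $\|g\|\le R$.

**The critical exponent.** Define

$$\tau(q)=\sup_{t>0}\frac{\sinh(qt)}{\cosh t},\qquad\Gamma(p)=\frac{\tau(1-p)}{\sqrt{1+\tau(1-p)^2}}.\tag{2}$$

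The function $\tau$ is convex and lower semicontinuous on $[0,1]$, hence continuous. It increases strictly from $0$ to $1$. Therefore $\Gamma$ decreases strictly from $1/\sqrt2$ to $0$. For $\gamma\in(0,1/\sqrt2)$, let $p_\star(\gamma)$ be the solution of $\Gamma(p)=\gamma$. For example, $p_\star(1/3)=1/2$. As $\gamma\to0$,

$$1-p_\star(\gamma)\sim\frac{\gamma}{\max_t(t/\cosh t)}\approx1.51\,\gamma.$$

**A compensating transformation.** Power clipping can rotate a gradient substantially. It nevertheless preserves inner products approximately, if the other vector is rescaled by the opposite power. Put $v(z)_l=\|z_l\|^qz_l$.

**Lemma 3.1** *For each $p\in[0,1]$ there is $\lambda\in(0,2]$ such that, for all $x,z\in\mathbb R^d$,*

$$|\langle x,z\rangle-\lambda\langle\psi_p(x),v(z)\rangle|\le\tfrac12\Gamma(p)\,(\|x\|^2+\|z\|^2).$$

The proof is in Appendix A. The bound is independent of depth and width.

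---

**Algorithm 1** Private gradient descent with power clipping

**Input:** dataset; exponent $p$; iterations $T$; step size $\eta$.
Set $\theta^0=0$, $C=L^{q/2}R^p$ and $\sigma=\sqrt{8T\ln(1/\delta)}/\epsilon$.
**for** $t=0$ to $T-1$ **do**
  **for** $l=L$ to $1$ **do**
    Release $\tilde g_l\leftarrow\frac1n\big(\sum_i\psi_p(g^{(i)}(\theta^t))_l+\mathcal N(0,\sigma^2C^2I)\big)$.
  **end for**
  Set $\theta^{t+1}\leftarrow\theta^t-\eta\tilde g$. If $\|\theta^{t+1}\|>3$, **return** $0$.
**end for**
**return** $\theta^t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

---

No per-example clipping state passes between layers.

## 4 ANALYSIS

### 4.1 Privacy and Utility Analysis

**Theorem 4.1 (Guarantee of Algorithm 1)** *Algorithm 1 is layer-local and $(\epsilon,\delta)$-DP. Let $\kappa=\gamma-\Gamma(p)>0$ and $\alpha\in(0,1)$. For suitable $\eta$ and $T=O(L^{1/3}R^{2p}\alpha^{-3}\kappa^{-4})$, its expected error is at most $\alpha$ on every balanced dataset with margin $\gamma$ and size*

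$$n\ge C_0\,\frac{R^{p}L^{1/6}\sqrt{d\ln(1/\delta)}}{\epsilon\,\alpha^{3/2}\kappa^2},$$

*where $C_0$ is an absolute constant. (The full proof is in Appendix A.)*

**Proof sketch.** The map $v$ is the gradient of $\sum_l\|z_l\|^{2+q}/(2+q)$. By (1) and Lemma 3.1, each example with positive loss moves the iterate toward $\theta^*$ in the corresponding norm. A stopping argument controls the noise.

### 4.2 A Matching Lower Bound

**Theorem 4.2 (Limit of layer-local training)** *Let $\gamma\in(0,1/\sqrt2)$ and $0<p<p_\star(\gamma)$. There is $c=c(\gamma,p)>0$ with the following property. Suppose that $L,R\ge1/c$, $\delta\le c\epsilon$, and*

$$c^{-1}\ln R\le n\le R^p/\epsilon.$$

*For any layer widths, every $(\epsilon,\delta)$-DP layer-local algorithm with at most $e^{cL}$ queries has expected error at least $1/2$ on some balanced dataset of $n$ hinge losses with margin $\gamma$. (The full proof is in Appendix B.)*

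**Proof sketch.** Each example has large correct gradients in some layers and smaller wrong gradients in the others. We place such examples at geometrically increasing scales with geometrically decreasing frequencies. Within a layer, the correct gradients from one scale mirror the wrong gradients from the next. Only $O(1/\epsilon)$ examples at the top scale break this symmetry, and privacy prevents the algorithm from relying on them.

**Corollary 4.3 (Exact exponent)** *Fix $\gamma\in(0,1/\sqrt2)$, $\epsilon$, $\alpha\in(0,1/2)$ and $a\ge2$. Let $R\to\infty$ with $L/\ln R\to\infty$, $\delta\to0$ and $d\ln(1/\delta)=R^{o(1)}$. Let $n_\star$ be the smallest size from which onward private layer-local algorithms with at most $R^a$ queries can guarantee expected error $\alpha$ on balanced datasets with margin $\gamma$. Then*

$$n_\star=R^{\,p_\star(\gamma)+o(1)}.$$

**Proof.** Apply Theorem 4.1 with each fixed $p\in(p_\star,1)$ and Theorem 4.2 with each fixed $p\in(0,p_\star)$. □

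**Explanation of the theorem.** Flat clipping needs only $R^{o(1)}$ examples in this regime (Proposition 4.5). Calibrating the noise to $R$ and not clipping at all is the case $p=1$ of Theorem 4.1. At small margins, the best layer-local method improves this exponent only to about $1-1.51\gamma$. Above margin $1/\sqrt2$, one may take $p=0$, and the dependence on $R$ disappears.

### 4.3 Distortion Analysis

We now turn to arbitrary rules, including those that couple layers.

**Theorem 4.4 (Distortion governs cancellation)** *There are absolute constants $C_1,c_1>0$ such that every rule in dimension $d\ge3$ satisfies*

$$\beta(\psi)\le\Delta(\psi)\le C_1\,\beta(\psi)\ln d.$$

*The logarithm is necessary. With one coordinate per layer, power clipping has $\beta(\psi_p)\le q$ and $\Delta(\psi_p)\ge c_1\min\{1,q\ln d\}$. (The full proof is in Appendix C.)*

**Proof sketch.** When $\beta$ is small, the Borsuk–Ulam theorem gives an approximate inverse of $\psi$ that nearly preserves arcs of great circles. Intersecting arcs shows that this inverse is nearly additive in an affine chart, with an error independent of $d$. Passing from nearly additive to linear costs $O(\ln d)$.

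The next proposition connects the two quantities to training.

**Proposition 4.5** *Let $\psi$ be a rule.*

*(a) If $\gamma<\beta(\psi)$, there is a distribution on finitely many hinge losses, with margin $\gamma$ and unrestricted gradient norms, such that throughout a ball around the origin every loss is positive and $\mathbb E\,\psi(g)=0$.*

*(b) Suppose that $\|A\|_{\rm op}\le1$ and $\kappa=\gamma-\Delta_A(\psi)>0$. Suppose also that $\|\psi(g)\|\le C$ and $\|A\psi(g)\|\ge a>0$ for $1\le\|g\|\le R$. Run Algorithm 1 with rule $\psi$, bound $C$ and steps $-\eta A\tilde g$. For suitable $T$ and $\eta$, it privately reaches expected error $\alpha$ on all datasets with margin $\gamma$, given $O\big(C\sqrt{d\ln(1/\delta)}/(a\epsilon\alpha^{3/2}\kappa^2)\big)$ examples.*

Flat clipping at threshold one is the case $A=I$, $C=a=1$, $\kappa=\gamma$.

**Explanation of the theorem.** A rule cannot stall at margins above $\Delta$, and it does stall on some data at each margin below $\Delta/(C_1\ln d)$. Distortion is therefore the right target for a preconditioner, up to one logarithm. Power clipping uses exactly that logarithm: with $q=1/\ln d$, its distortion is constant, yet it cancels only at margins up to $1/\ln d$.

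## 5 CONSEQUENCES FOR MINI-BATCH METHODS

Theorem 4.2 does not cover mini-batches, because sampling fluctuations reveal correlations between layers. Its construction does control their expected updates.

**Corollary 5.1** *Let $\gamma,p,c,L,R$ be as in Theorem 4.2, and let $n\ge c^{-1}\ln R$. There is a balanced dataset with margin $\gamma$ on which the following holds whenever $\|\theta\|<c$. Every rule that acts on each layer separately and is bounded by $C$ satisfies*

$$\Big\|\frac1n\sum_i\psi(g^{(i)}(\theta))\Big\|\le\frac Cc\Big(R^{-p}+\frac1n\Big).$$

*For flat clipping at threshold one, this norm is at least $2\gamma/3$.*

One dataset works for all these rules simultaneously. The bound therefore applies to whichever rule an adaptive method selects from its history. In particular, it bounds the conditional mean of SCP-Clip's gradient release in the preconditioned space, under uniform or Poisson sampling.

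## 6 RELATED WORK

**Layer-wise clipping.** The closest results are those of Bu et al. (2023a; 2023b). The first paper proves a convergence upper bound that worsens with the number of groups, and shows that per-layer thresholds cannot always reproduce flat clipping. The second shows that layer-wise clipping can destroy positivity of the training kernel, so that the loss may converge to a nonzero value. These results concern particular rules. Theorem 4.2 covers a class that includes their adaptive full-batch refinements. We do not optimize the dependence on $d$; see Bassily et al. (2022) for dimension-free margin guarantees without a per-layer constraint.

**Nonlinear gradient transformations.** The example in Section 3.1 adapts known failures of sign descent (Karimireddy et al., 2019). Boudou et al. (2026) show that non-affine aggregation cannot preserve monotonicity in general. That criterion also excludes flat clipping, whereas cancellation distinguishes among nonlinear rules. Coordinate-wise powers of gradients appear in the Powerball method (Yuan et al., 2019). Our potential follows the norm-based perceptron analysis of Grove et al. (2001).

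**Mathematical sources.** Heavy-tailed vectors with the same marginals and different sums, built from geometric scales, appear in Puccetti et al. (2017). We combine this idea with a margin constraint and with hidden signs, a standard device in oracle lower bounds. Appendix C makes the classical proof of the fundamental theorem of projective geometry quantitative (see Faure, 2002), using a doubling argument in the style of Hyers (1941). Lemma C.4 is a variant of a known logarithmic linearization bound, whose dyadic argument is due to Enflo et al. (1975). Cuesta (2019) uses related bounds for Wigner's theorem. Power clipping is a block Mazur map. Lemma 3.1 and our sharpness example are finite-exponent counterparts of estimates of Kalton & Peck (1979).

## 7 CONCLUSION

For balanced convex problems with margin below $1/\sqrt2$, and in the regime of Corollary 4.3, full-batch layer-local training pays a factor $R^{p_\star(\gamma)+o(1)}$ in sample size. No threshold or per-layer preconditioner lowers this exponent, and power clipping attains it. For arbitrary odd rules in dimension at least three, distortion determines the cancellation margin up to a sharp logarithm. The optimal exponent for mini-batch methods that exploit sampling correlations remains open, as does the empirical value of power clipping.

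## A Proofs of the Upper Bounds

**Proof of Lemma 3.1.** Write $\Gamma=\Gamma(p)$. We first show that, for all real $t,t'$,

$$e^{-qt}(1-\Gamma\cosh t)\le e^{-qt'}(1+\Gamma\cosh t').\tag{3}$$

With $t=a-h$ and $t'=a+h$, this is equivalent to

$$2\sinh(qh)\le\Gamma\big[e^a\cosh((1-q)h)+e^{-a}\cosh((1+q)h)\big].$$

The product of the two hyperbolic cosines is $\cosh^2h+\sinh^2(qh)$. By the AM–GM inequality, the bracket is at least twice the square root of this product. Definition (2) now gives (3).

Let $\lambda$ be the supremum of the left side of (3). Then $|1-\lambda e^{qt}|\le\Gamma\cosh t$ for every $t$, and $t=0$ shows that $\lambda\in(0,2]$. In a layer where $x_l,z_l\ne0$, take $e^t=\|z_l\|/\|x_l\|$. Then

$$|\langle x_l,z_l\rangle-\lambda\langle\psi_p(x)_l,v(z)_l\rangle|=|\langle x_l,z_l\rangle|\,|1-\lambda e^{qt}|\le\tfrac12\Gamma(\|x_l\|^2+\|z_l\|^2).$$

The other layers contribute zero. Sum over $l$. □

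**Privacy.** For any rule bounded by $C$, each step is a Gaussian mechanism satisfying $1/(2\sigma^2)$-zCDP. The zCDP parameters add under adaptive composition, and $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-DP (Bun & Steinke, 2016). Here $\varrho=\epsilon^2/(16\ln(1/\delta))$, which gives $(\epsilon,\delta)$-DP.

**Lemma A.1 (Noisy descent)** *Let $V$ be differentiable, with $V(z)\ge\|z\|^2$, $V(-\theta^*)\le1$ and*

$$V(z+h)\le V(z)+\langle\nabla V(z),h\rangle+M\|h\|^2.$$

*Let $\|A\|_{\rm op}\le1$ and $\kappa\in(0,1]$, and let $\psi$ be bounded by $C$ on the gradients. Suppose that*

$$\langle A\psi(g^{(i)}(\theta)),\nabla V(\theta-\theta^*)\rangle\ge\nu>0$$

*whenever $\ell_i(\theta)>0$ and $V(\theta-\theta^*)\le1+\kappa$. Set $T=\lceil1152MC^2/(\alpha^3\nu^2\kappa^2)\rceil$ and $\eta=4/(\alpha\nu T)$. If $n\ge\sigma\sqrt d$, then Algorithm 1 with rule $\psi$ and steps $-\eta A\tilde g$ has expected error at most $\alpha$.*

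**Proof.** Let $z^t=\theta^t-\theta^*$, and let $J$ be the first time that $V(z^t)>1+\kappa$. Before $J$, we have $\|\theta^t\|\le1+\sqrt2<3$. Smoothness and nonnegativity also give $\|\nabla V\|^2\le4MV\le8M$ there. Summing the smoothness inequality yields

$$0\le V(z^{t\wedge J})\le1-\eta\nu\sum_{s<t\wedge J}\operatorname{err}(\theta^s)+W_t+Q_t.\tag{4}$$

Here $W$ is the stopped martingale of terms linear in the noise. The increasing process $Q$ is $M$ times the stopped sum of squared step lengths.

Put $S=2M\eta^2C^2T\le\alpha\kappa^2/36$. Since $n\ge\sigma\sqrt d$, we have $\mathbb EQ_T\le S$ and $\mathbb EW_T^2\le4S$. Kolmogorov's and Markov's inequalities give

$$\Pr(J\le T)\le\Pr\big(\max_{t\le T}W_t\ge\kappa/2\big)+\Pr(Q_T\ge\kappa/2)\le18S/\kappa^2\le\alpha/2.$$

Taking expectations in (4) gives $\mathbb E\sum_{s<T\wedge J}\operatorname{err}(\theta^s)\le2/(\eta\nu)=\alpha T/2$. The two bounds together prove the claim. □

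**Proof of Theorem 4.1.** Each released sum depends only on one layer's multiset, so the algorithm is layer-local. Put

$$r=2+q,\qquad U(z)=\sum_l\|z_l\|^r,\qquad V=L^{q/r}U^{2/r}.$$

The power mean inequality gives $V(z)\ge\|z\|^2$, and balance gives $V(-\theta^*)\le1$.

The function $V$ is continuously differentiable. For $z\ne0$, its gradient is $2L^{q/2}V^{-q/2}v(z)$. Concavity of $U\mapsto U^{2/r}$ gives

$$\nabla^2V\preceq2(r-1)L^{q/r}\,U^{-q/r}\max_l\|z_l\|^q\,I\preceq4L^{1/3}I.$$

Hence we may take $M=2L^{1/3}$.

Suppose that $\ell_i(\theta)>0$ and $V(z)\le1+\kappa$, where $z=\theta-\theta^*$. By (1) and Lemma 3.1,

$$\lambda\langle\psi_p(\hat g),v(z)\rangle\ge\gamma-\Gamma(p)(1+\kappa/2)\ge\kappa/2.$$

Now $\psi_p(g)=\|g\|^p\psi_p(\hat g)$ with $\|g\|\ge1$, while $\lambda\le2$ and $V^{-q/2}\ge1/2$. Lemma A.1 therefore applies with $A=I$ and $\nu=L^{q/2}\kappa/4$. Substituting $C/\nu=4R^p/\kappa$ gives the stated $T$ and $n$. □

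**Proof of Proposition 4.5.** (a) Choose $G$ with $\gamma'=\operatorname{mar}(G)>\gamma$, together with a distribution on $G$ under which $\mathbb E\psi(g)=0$. Choose a unit vector $u$ with $\langle\hat g,u\rangle\ge\gamma'$ on $G$. The losses $(\langle g,\theta\rangle+(\gamma'-\gamma)\|g\|)_+$ vanish within distance $\gamma$ of $-u$. They are positive, with gradient $g$, when $\|\theta\|<\gamma'-\gamma$.

(b) Take $V(z)=\|z\|^2$ and $M=1$. When $V(z)\le1+\kappa$, inequality (1) gives

$$\langle A\psi(g),2z\rangle\ge2a\big(\gamma-\Delta_A(1+\kappa/2)\big)\ge a\kappa.$$

Apply Lemma A.1 with $\nu=a\kappa$. □

## B Proof of the Lower Bound

Constants in this appendix depend only on $\gamma$ and $p$.

**1. A two-valued pattern.** For $\rho=e^{2t}>1$, let $X=\rho$ with probability $1/(1+\rho^p)$, and let $X=-1$ otherwise. Then

$$\frac{\mathbb EX}{\sqrt{\operatorname{Var}X}}=\frac{\rho-\rho^p}{\rho^{p/2}(\rho+1)}=\frac{\sinh(qt)}{\cosh t}.$$

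Since $\Gamma(p)>\gamma$, we can fix $\rho$ so that $\mathbb EX/\sqrt{\mathbb EX^2}>\gamma$. Decrease the probability of $\rho$ slightly, to a positive rational $j/m$, keeping this inequality strict. For the new law, put

$$\gamma'=\frac{\mathbb EX}{\sqrt{\mathbb EX^2}},\qquad\zeta=\frac{\gamma'-\gamma}2,\qquad w=\frac{m-j}j\ge\rho^p>1.$$

We use one coordinate in each of the first $L'=m\lfloor L/m\rfloor$ layers. For large $L$, we have $L'\ge L/2$ and $\gamma'\sqrt{L'/L}\ge\gamma+\zeta$.

Repeat a block of $j$ entries $\rho$ and $m-j$ entries $-1$ to length $L'$, and divide by $\sqrt{L'}$. Let $x^1,\dots,x^m$ be the cyclic shifts of this vector. Let $x^0$ have all entries $1/\sqrt{L'}$.

**2. A ladder of scales.** Let $K=\lfloor\log_\rho R\rfloor\ge1$. Given an integer $N_0\ge0$, set $N_{k+1}=\lceil N_k/w\rceil$ for $k\ge0$, and $N_{-1}=0$. For $k=0,\dots,K-1$, include:

- $N_k$ copies of each of $\rho^kx^1,\dots,\rho^kx^m$;
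- $(m-j)N_k-jN_{k-1}\ge0$ copies of $\rho^kx^0$.

All these vectors have norm in $[1,R]$. In every used coordinate and for $k<K$, each of the values $\pm\rho^k/\sqrt{L'}$ occurs exactly $(m-j)N_k$ times. The only unmatched value is $\rho^K/\sqrt{L'}$. It occurs $k_0=jN_{K-1}$ times.

The number of vectors plus $k_0$ is

$$n(N_0)=2(m-j)\sum_{k=0}^{K-1}N_k+2jN_{K-1}\ge4k_0.$$

Increasing $N_0$ by one increases each $N_k$ by at most one, and hence increases $n(N_0)$ by at most $2mK$. For small $c$, our hypothesis gives $n\ge24mK$. Choose the largest $N_0$ with $n(N_0)\le n$. There are then at least $\frac34\cdot\frac{11}{12}n\ge\frac23n$ vectors.

We have $N_0\le n$ and $w^{K-1}\ge(R/\rho^2)^p$. Therefore

$$k_0\le j\Big(\frac{N_0}{w^{K-1}}+\frac w{w-1}\Big)\le C_2(nR^{-p}+1)\tag{5}$$

for a constant $C_2$.

**3. The datasets.** For $s\in\{\pm1\}^{L'}$, turn each vector $x$ into the loss

$$\ell(\theta)=\big(\zeta\|x\|-\langle s\circ x,\theta\rangle\big)_+,$$

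where $\circ$ is the entrywise product. Pad with zero losses, which are the case $x=0$, to obtain a dataset $\mathbb D_s$ of size $n$.

The point $\theta^*=s/\sqrt L$ is balanced, and $\langle s\circ\hat x,\theta^*\rangle\ge\gamma'\sqrt{L'/L}\ge\gamma+\zeta$ for every included vector $x$. Thus $\mathbb D_s$ has margin $\gamma$.

Form $\mathbb D'_s$ by replacing $k_0$ zero losses with the loss of $x=-\rho^Kx^0$. This dataset need not have a margin, but privacy still applies to it. Define

$$\mathcal P_s=\{\theta:\ |\langle s\circ\hat x^i,\theta\rangle|<\zeta\ \text{ for }i=0,\dots,m\}.$$

On $\mathcal P_s$, every nonzero loss in either dataset is positive and has gradient $-s\circ x$. Two facts follow there. The error on $\mathbb D_s$ is at least $2/3$. Each layer's multiset for $\mathbb D'_s$ is symmetric, so it depends on neither $s$ nor $\theta$.

**4. Symmetric answers hide the signs.** Draw $s$ uniformly. The entries of $\hat x^i$ have magnitude at most $\rho/\sqrt{L'}$. For any fixed $\theta$ with $\|\theta\|\le3$, Hoeffding's inequality gives

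$$\Pr_s(\theta\notin\mathcal P_s)\le\pi_L:=2(m+1)\exp\big(-\zeta^2L/(36\rho^2)\big).$$

Run an algorithm $\mathcal M$ with at most $T$ queries, giving it the symmetric answers every time. Its queries and output are then independent of $s$. With probability at least $1-(T+1)\pi_L$, they all lie in $\mathcal P_s$. On this event, the run coincides with the true run on $\mathbb D'_s$ using the same random bits. Hence some $s$ satisfies

$$\Pr(\mathcal M(\mathbb D'_s)\notin\mathcal P_s)\le(T+1)\pi_L.$$

**5. Privacy hides the top scale.** If $n\le R^p/\epsilon$, then (5) gives $k_0\le2C_2/\epsilon$. Applying Definition 1 along $k_0$ neighboring datasets yields

$$\Pr(\mathcal M(\mathbb D_s)\notin\mathcal P_s)\le e^{2C_2}\big((T+1)\pi_L+2C_2\delta/\epsilon\big).$$

For small $c$, the conditions $T\le e^{cL}$, $L\ge1/c$ and $\delta\le c\epsilon$ make this at most $1/4$. The expected error is at least $\frac34\cdot\frac23=\frac12$, which proves Theorem 4.2. □

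**Proof of Corollary 5.1.** Steps 1–3 do not use the upper bound on $n$. Fix any $s$ and take $c\le\min\{\zeta,1/C_2\}$, so that $\theta\in\mathcal P_s$. An odd rule acting on layers separately sums to zero on $\mathbb D'_s$. Its sum on $\mathbb D_s$ therefore has norm at most $k_0C$, and (5) applies. For flat clipping, each nonzero example contributes at least $\gamma$ to the inner product with $-\theta^*$. □

## C Proof of the Distortion Theorem

If $0\in\operatorname{conv}\psi(G)$, then some convex combination of the vectors $\operatorname{dir}(A\psi(g))$ vanishes. The same combination of the $\hat g$ has norm at most $\Delta_A$. Thus $\beta\le\Delta$.

For the converse, fix $b>\beta$ with $b\ln d$ below a small absolute constant. We show that $\Delta=O(b\ln d)$ and then let $b\downarrow\beta$. If no such $b$ exists, the bound $\Delta\le1$ suffices. We write $x\approx y$ for $\|x-y\|=O(b)$. All implied constants are absolute, and coefficients $a_1,a_2,\dots$ are nonnegative and $O(1)$.

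**Lemma C.1 (Approximate inverse)** *There is a Borel map $F$ from $\mathbb R^d\setminus\{0\}$ to a finite set of unit vectors such that:*

*(a) $F(ty)=\operatorname{sign}(t)F(y)$ for $t\ne0$;*

*(b) $\psi(g)\ne0$ and $F(\psi(g))\approx\hat g$ for $g\ne0$;*

*(c) for each unit vector $u$, there is a linear functional $\varphi_u$ with $\varphi_u(y)>0$ whenever $\langle F(y),u\rangle\ge2b$;*

*(d) if $\langle F(y_1),F(y_2)\rangle\ge-1+10^{-4}$, then $F(y_1+y_2)\approx a_1F(y_1)+a_2F(y_2)$.*

**Proof.** Let $b'=(b-\beta)/2$. Take a finite symmetric subset $\mathcal N$ of the sphere such that every unit vector is at distance less than $b'$ from $\mathcal N$. On the sphere, define the continuous odd map

$$\Psi(x)=\sum_{g\in\mathcal N}(b'-\|x-g\|)_+\,\psi(g).$$

Expanding this sum and using the definition of $\beta$ gives the following fact.

$(*)$ If a positive combination of vectors $\Psi(x_i)$ and $\psi(g_j)$ vanishes, then $\operatorname{mar}(\{x_i\}\cup\{g_j\})\le\beta+b'$.

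In particular, neither map vanishes at a nonzero argument. For $y\ne0$, the projection of $\Psi$ onto $y^\perp$ has a zero by the Borsuk–Ulam theorem. By oddness, $y$ is a positive multiple of some $\Psi(x)$.

The Borel cones $\{t\Psi(x):t>0,\ \|x-g\|\le b'\}$, for $g\in\mathcal N$, therefore cover $\mathbb R^d\setminus\{0\}$. Order $\mathcal N$. If the first nonzero coordinate of $y$ is positive, let $F(y)$ be the first $g$ whose cone contains $y$. Extend $F$ oddly. This gives (a). Every $y$ is a positive multiple of $\Psi(x)$ for some $x$ within $b'$ of $F(y)$.

For (b), apply $(*)$ to $y+\psi(-g)=0$, where $y=\psi(g)$. It gives $\frac12\|F(y)-\hat g\|=\operatorname{mar}\{F(y),-g\}\le b$.

For (c), the image under $\Psi$ of the cap $\{\langle x,u\rangle\ge b\}$ is compact. Its convex hull avoids the origin by $(*)$, so a linear functional is strictly positive on it.

For (d), note that $y_1+y_2\ne0$ by (a). By $(*)$, there are convex weights with

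$$\|\mu_1F(y_1)+\mu_2F(y_2)-\mu_0F(y_1+y_2)\|\le b.$$

The sum of the first two terms has norm at least $(1-\mu_0)/200$. Hence $\mu_0$ is bounded below, and we may divide by it. □

**An affine chart.** Fix $y_0\ne0$, and set $e=F(y_0)$ and $H=\ker\varphi_e$. By (a) and (c), we have $\varphi_e(y_0)>0$ and $|\langle F(h),e\rangle|<2b$ for nonzero $h\in H$. Whenever $h\in H$ and $\langle F(y_0+h),e\rangle>0$, define $f(h)\in e^\perp$ by

$$F(y_0+h)=\operatorname{dir}(e+f(h)).$$

Then $f(0)=0$. Call $h$ *bounded* if $f(h)$ is defined and $\|f(h)\|\le50$.

We use the following observation repeatedly. Suppose that $F(y_0+h)\approx a_1(e+z)$, with $\|z\|=O(1)$ and $\langle z,e\rangle\approx0$. Since $F$ has unit length, $a_1$ is bounded below. Thus $f(h)$ is defined and $f(h)\approx z$.

**Lemma C.2 (Additivity in the chart)** *The following hold.*

*(i) If $h$ is bounded and $s\in[0,1]$, then $\|f(sh)\|\le\|f(h)\|+O(b)$.*

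*(ii) For $z\in e^\perp$ with $\|z\|\le10$, some $h\in H$ has $f(h)\approx z$.*

*(iii) If $\|f(h)\|,\|f(k)\|\le10$, then $f(h+k)\approx f(h)+f(k)$.*

**Proof.** For (i), the endpoints are trivial. Otherwise apply (d) to $(1-s)y_0$ and $s(y_0+h)$. This gives $F(y_0+sh)\approx(a_1+a_2)e+a_2f(h)$.

For (ii), let $y=\psi(e+z)$. By (b) and (c), $F(y)\approx\operatorname{dir}(e+z)$ and $\varphi_e(y)>0$. So $y$ is a positive multiple of some $y_0+h$.

For (iii), we may assume $h,k\ne0$. Suppose first that $x$ and $x+h$ are bounded. Then (d) applies to $y_0+x$ and $h$, and gives $e+f(x+h)\approx a_1(e+f(x))+a_2F(h)$. The $e$-component forces $a_1\approx1$. Hence

$$f(x+h)-f(x)\approx tF(h),\qquad0\le t=O(1).\tag{6}$$

Call $h,k$ *transversal* if $|\langle F(h),F(k)\rangle|\le0.99$. Suppose that they are, and that $x,x+h,x+k$ are bounded. Let $P=e+f(x)$, and let $t,t'$ be the coefficients in (6) for $h,k$. Applying (d) in both orders gives

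$$F(y_0+x+h+k)\approx a_1(P+tF(h))+a_2F(k)\approx a_3(P+t'F(k))+a_4F(h).$$

The matrix with columns $P,F(h),F(k)$ has least singular value bounded below. Indeed, $\langle P,e\rangle=1$ and $\|P\|\le51$, while the other two columns are transversal and nearly orthogonal to $e$. Thus $a_1\approx a_3$ and $a_2\approx a_1t'$. It follows that

$$f(x+h+k)\approx f(x+h)+f(x+k)-f(x).\tag{7}$$

Taking $x=0$ proves (iii) for transversal pairs.

Otherwise, $F(k)$ is within $9^\circ$ of the line through $F(h)$. Since $d\ge3$, there is a unit vector $\omega$ orthogonal to $e$ and $F(h)$. Choose $w\in H$ with $f(w)\approx10\omega$. By (6), $F(w)\approx\omega$, so (7) gives $f(h+w)\approx f(h)+10\omega$. By (6) again, $F(h+w)$ makes an angle of at least $45^\circ-O(b)$ with that line.

Thus $k$ is transversal to both $h+w$ and $-w$. Apply (7) with base $0$ and increments $h+w,k$, and then with base $h+w$ and increments $-w,k$:

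$$f(h+w+k)\approx f(h+w)+f(k),\qquad f(h+k)\approx f(h)+f(h+w+k)-f(h+w).$$

All points required to be bounded have $\|f\|\le31$. Combining the two relations proves (iii). □

**Lemma C.3 (Homogeneous extension)** *There is a Borel map $\Omega:H\to\mathbb R^d$ with $\Omega(th)=t\Omega(h)$ for all real $t$, such that $\Omega(h)$ is a positive multiple of $F(h)$ for $h\ne0$. It satisfies $f(h)\approx\Omega(h)$ whenever $\|\Omega(h)\|\le4$ or $\|f(h)\|\le2$. Moreover, for some $\vartheta=O(b)$,*

$$\|\Omega(h+k)-\Omega(h)-\Omega(k)\|\le\vartheta\,(\|\Omega(h)\|+\|\Omega(k)\|).\tag{8}$$

**Proof.** For $h\ne0$, let $u=\operatorname{dir}(e-F(h))$. By (c), $\varphi_u(y_0)>0>\varphi_u(h)$. Let $h^\circ$ be the positive multiple of $h$ with $\varphi_u(y_0+h^\circ)=0$. It depends only on the ray of $h$. It is Borel in $h$ because $F$ has finite range.

By (d), $F(y_0+h^\circ)\approx a_1e+a_2F(h)$. By (c), this vector is nearly orthogonal to $u$. Thus $a_1\approx a_2$ and $f(h^\circ)\approx F(h)$.

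Put $E(s)=f(sh^\circ)-sf(h^\circ)$ for $s\in[0,1]$. It is bounded by (i). By (iii),

$$2E(s)\approx E(2s)\quad(s\le\tfrac12),\qquad2E(s)\approx E(2s-1)\quad(s\ge\tfrac12).$$

Taking suprema gives $\sup\|E\|=O(b)$. Three doublings with (iii) now give $f(sh^\circ)\approx sF(h)$ for $s\in[0,8]$.

Write $(-h)^\circ=-th^\circ$ with $t>0$, and take $s=\min\{1,t\}$. Then

$$0\approx f(sh^\circ)+f(-sh^\circ)\approx(s-s/t)F(h).$$

So $t\approx1$, and $f(sh^\circ)\approx sF(h)$ holds for all $|s|\le4$.

For $h$ with positive first nonzero coordinate, define $\Omega(sh^\circ)=sF(h)$ for $s\in\mathbb R$. Then $f\approx\Omega$ wherever $\|\Omega\|\le4$. If $\|f(h)\|\le2$ and $\|\Omega(h)\|>4$, some $s\in(0,1)$ has $\|f(sh)\|\approx4$, contradicting (i). This proves the second case.

For (8), rescale so that $\|\Omega(h)\|+\|\Omega(k)\|=1$. By (iii), $f(h+k)\approx\Omega(h)+\Omega(k)$. Its norm is at most $2$, so it is also close to $\Omega(h+k)$. □

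**Lemma C.4 (Linearization)** *There is a linear map $A_0:H\to\mathbb R^d$ with $\|\Omega(h)-A_0h\|\le\Lambda\|\Omega(h)\|$ for all $h$, where*

$$\Lambda=(1+\sqrt2\vartheta)^{\lceil\log_2(d^2+1)\rceil}-1=O(b\ln d).$$

**Proof.** Take $h_1,\dots,h_N\in H$ with $N=2^k$, allowing zeros. Let $\xi\in\mathbb R^N$ be standard Gaussian, and put

$$D(\xi)=\Omega\Big(\sum_i\xi_ih_i\Big)-\sum_i\xi_i\Omega(h_i),\qquad S^2=\sum_i\|\Omega(h_i)\|^2.$$

We claim that $\|D\|_{L^2}\le\Lambda_kS$, where $\Lambda_k=(1+\sqrt2\vartheta)^k-1$. For $k=0$, this is homogeneity.

For the induction step, split the indices into halves, with corresponding quantities $D_1,D_2,S_1,S_2$. The vectors $D_1,D_2$ are independent, and they are centered by oddness. So $\|D_1+D_2\|_{L^2}\le\Lambda_{k-1}S$. The image under $\Omega$ of the $j$-th half-sum has $L^2$ norm at most $(1+\Lambda_{k-1})S_j$. By (8),

$$\|D-D_1-D_2\|_{L^2}\le\vartheta(1+\Lambda_{k-1})(S_1+S_2)\le\sqrt2\vartheta(1+\Lambda_{k-1})S.$$

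This proves the claim.

Let $Z$ have columns $\Omega(h_i)$, and let $\Pi$ be the orthogonal projection onto $\{x\in\mathbb R^N:\sum_ix_ih_i=0\}$. The reflection $\xi'=\xi-2\Pi\xi$ is also standard Gaussian, and $D(\xi')-D(\xi)=2Z\Pi\xi$. Hence $\|Z\Pi\|_F\le\Lambda_kS$.

The columns of $Z(I-\Pi)$ satisfy every linear relation among the $h_i$. They therefore equal $Ah_i$ for a linear map $A$, and

$$\sum_i\|\Omega(h_i)-Ah_i\|^2\le\Lambda_k^2S^2.$$

Now take $d^2+1$ vectors with $\|\Omega(h_i)\|=1$. Apply the last bound to $\sqrt{\mu_i}\,h_i$, padded with zeros, for an arbitrary probability vector $\mu$. The minimax theorem gives

$$\min_A\max_i\|\Omega(h_i)-Ah_i\|^2=\max_\mu\min_A\sum_i\mu_i\|\Omega(h_i)-Ah_i\|^2\le\Lambda^2.$$

Thus any $d^2+1$ of the closed convex sets $\{A:\|\Omega(h)-Ah\|\le\Lambda\}$, indexed by $\|\Omega(h)\|=1$, intersect. They lie in a space of dimension at most $d^2$. By Helly's theorem, every finite subfamily intersects. The sets indexed by a basis of $H$ have compact intersection, so the whole family intersects. □

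**Proof of the upper bound in Theorem 4.4.** For $y=ty_0+h$ with $h\in H$, set $\bar\Omega(y)=te+\Omega(h)$. We claim that

$$F(y)\approx\operatorname{dir}\bar\Omega(y)\qquad(y\ne0).\tag{9}$$

For $t=0$, this is exact. By oddness, assume $t>0$. If $\|\Omega(h)\|\le4t$, rescale to $t=1$ and use Lemma C.3.

Otherwise, rescale so that $\|\Omega(h)\|=1$ and $t<1/4$. Choose a unit vector $\omega$ orthogonal to $e$ and $\Omega(h)$. By (ii) and Lemma C.3, some $k\in H$ has $\Omega(k)\approx\omega$. Write

$$y=\big((1+t)y_0+h+k\big)-(y_0+k).$$

The case already proved covers both vectors on the right, and their images under $F$ are separated by a constant angle. By (8) and (d),

$$F(y)\approx a_1\big((1+t)e+\Omega(h)+\omega\big)-a_2(e+\omega).$$

Applying (d) to $ty_0$ and $h$ shows that $\langle F(y),\omega\rangle\approx0$. Thus $a_1\approx a_2$ and $F(y)\approx a_1(te+\Omega(h))$, which proves (9).

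Define $A(ty_0+h)=te+A_0h$. Since $\Omega(h)$ is nearly orthogonal to $e$,

$$\|Ay-\bar\Omega(y)\|\le\Lambda\|\Omega(h)\|\le2\Lambda\|\bar\Omega(y)\|.$$

Take $y=\psi(g)$ and combine this with (9) and (b). We obtain $\Delta_A(\psi)=O(\Lambda+b)=O(b\ln d)$. □

**Proof of sharpness.** By Lemma 3.1, if $u$ is a unit vector and $\langle\hat g,u\rangle>\Gamma(p)$, then $\langle\psi_p(g),v(u)\rangle>0$. A set with margin above $\Gamma(p)$ therefore cannot cancel. Since $\sinh(qt)\le q\sinh t$, we get $\beta(\psi_p)\le\Gamma(p)\le q$.

Let every layer have one coordinate, and suppose that $\Delta_A(\psi_p)<1$. For each $g\ne0$, the vector $A\psi_p(g)$ lies in the convex cone

$$\{y\ne0:\ \langle y,\hat g\rangle\ge(1-\Delta_A^2/2)\|y\|\}.$$

The rule commutes with signed permutation matrices $U$. The same inclusion therefore holds for every $U^{-1}AU$, and for their average $(\operatorname{tr}A/d)I$. This multiple of the identity must be positive, so $\Delta_I\le\Delta_A$. Consequently, $\Delta(\psi_p)\ge\min\{1,\Delta_I(\psi_p)\}$.

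Finally, take $g=(1,(d-1)^{-1/2},\dots,(d-1)^{-1/2})$. The angle between $g$ and $\psi_p(g)$ is

$$\arctan\big((d-1)^{q/2}\big)-\pi/4.$$

For $d\ge3$, this is at least an absolute constant times $\min\{1,q\ln d\}$, and so is the corresponding chord length. This completes the proof of Theorem 4.4. □
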